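# Optimal Safe Sample Screening for Kernel Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe sample screening shrinks an SVM training problem by certifying that some samples do not lie on the margin. The Intersection Test (IT) of Ogawa, Suzuki, Suzumura and Takeuchi does this by bounding each margin with the help of a reference solution. Later duality-gap tests can narrow the bounds, but they evaluate a quadratic form in the kernel matrix. We introduce the *Partition Test*, which narrows them at a cost linear in the number of samples. Suppose that IT leaves $N$ samples, that these carry rescaled reference dual mass $M$, and that $K(x,x)\le R^2$. For any $k\ge1$, the test returns in expected time $O(n+Nk)$ bounds that are always correct, never looser than those of IT, and of width $O(MR^2/\sqrt k)$. No assumption is made on the data distribution or the kernel spectrum. We also prove a matching lower bound: no safe test has a better worst-case trade-off between kernel evaluations and resolution, up to a constant factor.

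## I. Introduction

Training a support vector machine (SVM) becomes easier once we know on which side of the margin each sample lies. *Safe sample screening* determines this in advance for some samples, with no possibility of error. It was introduced in [1], following the safe feature screening of El Ghaoui et al. [2].

The main theorem of Ogawa et al. [3] is the *Intersection Test (IT)*. From the solution at a smaller regularization parameter $C_{\rm ref}<C$, it builds two balls that contain the solution at $C$, and bounds each margin over their intersection. The guaranteed width of these bounds is proportional to $C-C_{\rm ref}$.

Later tests use the duality gap [4]–[8]. Their regions shrink as a primal-dual pair improves, but the dual objective must be evaluated at each new dual point. With a nonlinear kernel and a dense dual point, this takes quadratically many kernel evaluations. Estimating the objective by sampling would give up safety.

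In this paper we show that the quadratic cost can be avoided, and we determine how much can be saved. Our contributions are as follows.

- The *Partition Test (PT)* refines the bounds of IT to width $O(MR^2/\sqrt k)$ with $O(k)$ expected work per remaining sample (Theorem 5). Its correctness does not depend on its random choices.
- Screening all samples whose margins are at distance at least $\delta$ from 1 takes $\Theta(N\min\{N,(MR^2/\delta)^2\})$ kernel evaluations in the worst case, in the parameter range of Theorem 7. The lower bound holds for every safe test, even when all the inputs of IT are free.
- On an explicit family of training sets, PT screens every non-support vector in linear expected time. On the same family IT screens an arbitrarily small fraction, and gap balls need a dense new dual point (Proposition 8).

Section II recalls the SVM and IT. Section III presents PT. Section IV covers its use, its cost and its relation to earlier work. Section V gives the lower bounds, and Section VI concludes. All proofs are in the appendices.

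**Notation.** We write $\mathbb N_n=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1$ for the all-ones vector. A kernel evaluation, an arithmetic operation on reals and a random draw each cost one unit of time.

## II. Support Vector Machine

Let $\{(x_i,y_i)\}_{i\in\mathbb N_n}$ be a training set with $y_i=\pm1$, and let $\Phi$ be the feature map of a kernel $K$. Put

$$z_i=y_i\Phi(x_i),\qquad Q_{ij}=z_i^\top z_j,\qquad z_a=\sum_i a_iz_i\ \text{ for a coefficient vector } a,$$

and let $R\ge\max_i\|z_i\|$. As in [3], the primal and dual problems are

$$\min_w\ P_C(w)=\tfrac12\|w\|^2+C\xi(w),\qquad \max_{\alpha\in[0,C]^n}\ \mathbf 1^\top\alpha-\tfrac12\alpha^\top Q\alpha,$$

where $\xi(w)=\sum_i\max\{0,1-z_i^\top w\}$. A pair $(w^*,\alpha^*)$ is optimal if and only if

$$w^*=z_{\alpha^*},\qquad \alpha_i^*\in\arg\max_{a\in[0,C]}a(1-z_i^\top w^*)\quad\text{for all } i. \tag{1}$$

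We call $z_i^\top w^*$ the *margin* of sample $i$. Following [3], a sample is a *non-support vector (non-SV)* if its margin differs from 1. Given bounds $\ell_i\le z_i^\top w^*\le u_i$, sample $i$ is *screened* if $\ell_i>1$, which forces $\alpha^*_i=0$, or if $u_i<1$, which forces $\alpha_i^*=C$. A test has *resolution* $\delta$ if it screens every sample with $|z_i^\top w^*-1|\ge\delta$.

Let $(w^{\rm ref},\alpha^{\rm ref})$ be optimal at $C_{\rm ref}<C$. Put

$$\kappa=\frac{C}{C_{\rm ref}},\qquad m_1=\frac{\kappa+1}2w^{\rm ref},\qquad r_1=\frac{\kappa-1}2\|w^{\rm ref}\|,$$

and let $\hat s\in\{0,1\}^n$ indicate the samples with $z_i^\top m_1<1$. Ball Tests 1 and 2 of [3] (BT1 and BT2) state that $w^*$ belongs to both of the balls

$$\begin{aligned}\Theta_1&=\{w:\|w-m_1\|\le r_1\},\\ \Theta_2&=\{w:\|w\|^2-w^\top(w^{\rm ref}+Cz_{\hat s})\le C(\xi(w^{\rm ref})-\mathbf 1^\top\hat s)\}.\end{aligned}$$

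IT [3, Theorem 8] gives in closed form the minimum $\ell_i^{\rm IT}$ and the maximum $u_i^{\rm IT}$ of $z_i^\top w$ over $\Theta_1\cap\Theta_2$. In particular $u_i^{\rm IT}-\ell_i^{\rm IT}\le2r_1\|z_i\|$. Its inputs are

$$C,\quad C_{\rm ref},\quad \alpha^{\rm ref},\quad Q\alpha^{\rm ref},\quad \hat s,\quad Q\hat s,\quad \operatorname{diag}Q. \tag{2}$$

## III. Safe Sample Screening by Partitioning

### A. Basic idea

We work with the samples that IT leaves undecided, in three steps.

- **Step 1.** Bound the total dual mass that these samples can carry at $C$.
- **Step 2.** Find an approximate primal-dual pair by a randomized iteration.
- **Step 3.** Certify the pair by reading only small diagonal blocks of $Q$.

The dual point from Step 2 is generally dense, so its residual norm is expensive to compute. Screening needs only an upper bound on that norm. If we split the residual into blocks, the triangle inequality gives an upper bound for *every* splitting. For a *random* splitting, the bound is accurate.

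### B. Necessary conditions

Define the survivors of IT, the rescaled reference solution and the *survivor mass* by

$$U=\{i:\ell_i^{\rm IT}\le1\le u_i^{\rm IT}\},\quad N=|U|,\quad \bar\alpha=\kappa\alpha^{\rm ref},\quad \bar w=z_{\bar\alpha},\quad M=\sum_{i\in U}\bar\alpha_i .$$

Note that $M\le CN$ and that $M$ is known before training.

**Lemma 1 (Mass Condition).** *Every dual optimum $\alpha^*$ at $C$ satisfies*

$$\alpha_i^*=\bar\alpha_i\ \ (i\notin U),\qquad \sum_{i\in U}\alpha_i^*\le M,\qquad \sum_{i\in U}\bar\alpha_i\le M. \tag{3}$$

The last inequality is an equality here. We record it because Lemmas 2–4 hold for any $\bar\alpha\in[0,C]^n$, $U$ and $M$ that satisfy (3), provided $Q\bar\alpha$ is known.

If $M=0$, then $w^*=\bar w$ and all margins are known. We therefore assume $M>0$. Define

$$\mathcal D=\Big\{d\in\mathbb R^U:\ 0\le\bar\alpha_i+d_i\le C,\ \ \sum_{i\in U}(\bar\alpha_i+d_i)\le M\Big\},$$

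$$F(w)=\max_{d\in\mathcal D}\sum_{i\in U}d_i(1-z_i^\top w),\qquad \Lambda(v,d)=F(v)-\sum_{i\in U}d_i(1-z_i^\top v).$$

For $d\in\mathcal D$ we have $\|d\|_1\le2M$ and $\Lambda(v,d)\ge0$.

The maximization defining $F$ is a fractional knapsack problem. It assigns $\bar\alpha_i+d_i=C$ to the largest positive values of $1-z_i^\top w$ until the budget $M$ runs out. Given these values, linear-time selection solves it in $O(N)$ time.

**Lemma 2 (Ball from an Inexact Residual).** *Let $v$ be any vector and $d\in\mathcal D$. Then*

$$(w^*-v)^\top(w^*-\bar w-z_d)\le\Lambda(v,d). \tag{4}$$

*Consequently, for any number $X\ge\|v-\bar w-z_d\|$,*

$$\|w^*-v\|\le r_3:=\frac X2+\sqrt{\frac{X^2}4+\Lambda(v,d)}. \tag{5}$$

### C. An approximate pair and its certificate

Fix an integer $k\ge1$. Starting from $\omega_1=0$, repeat the following for $t=1,\dots,k$.

1. Find $d^t\in\mathcal D$ attaining $F(\bar w+\omega_t)$.
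2. Draw $i\in U$ with probability $|d_i^t|/\|d^t\|_1$, and put $g_t=\|d^t\|_1\operatorname{sgn}(d_i^t)z_i$. If $d^t=0$, put $g_t=0$.
3. Put $\omega_{t+1}=\omega_t+\frac2{t+1}(g_t-\omega_t)$.

With the weights $\pi_t=2t/(k(k+1))$, the output is

$$v=\bar w+\sum_{t=1}^k\pi_t\omega_t,\qquad d=\sum_{t=1}^k\pi_td^t\in\mathcal D .$$

**Lemma 3 (Approximate Pair).** *The iteration takes $O(Nk)$ time, including the computation of $\Lambda(v,d)$, $\|v-\bar w\|$ and $z_i^\top v$ for all $i\in U$. The quantity*

$$G=\tfrac12\|v-\bar w-z_d\|^2+\Lambda(v,d)$$

*satisfies $\mathbb E\,G\le80M^2R^2/k$.*

Lemma 3 does not yet give a safe test. The bound holds only in expectation, and $G$ contains the quadratic form $\|z_d\|^2$.

To certify the pair, cut each vector $d_iz_i$ into $\max\{1,\lceil N|d_i|/(2M)\rceil\}$ equal pieces. This gives $N'\le2N$ pieces $p_1,\dots,p_{N'}$ with sum $z_d$, each of norm at most $2MR/N$. Order the pieces uniformly at random and divide the list into consecutive blocks of size $k$, the last possibly smaller. Define

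$$X=\sum_{\text{blocks }B}\Big\|\sum_{j\in B}p_j-\frac{|B|}{N'}(v-\bar w)\Big\|. \tag{6}$$

**Lemma 4 (Partition Certificate).** *The number $X$ can be computed in $O(Nk)$ time. For every ordering,*

$$\|v-\bar w-z_d\|\le X\le\|v-\bar w-z_d\|+Y,$$

*where $Y\ge0$ satisfies $\mathbb E[Y^2\mid v,d]\le32M^2R^2/k$.*

### D. Partition Test

One *round* computes $(v,d)$, then $X$ by (6), then $r_3$ by (5). PT runs independent rounds until $r_3\le28MR/\sqrt k$. For $i\in U$ it returns

$$\ell_i^{\rm PT}=\max\{\ell_i^{\rm IT},\ z_i^\top v-r_3\|z_i\|\},\qquad u_i^{\rm PT}=\min\{u_i^{\rm IT},\ z_i^\top v+r_3\|z_i\|\}.$$

The samples outside $U$ remain screened.

**Theorem 5 (Partition Test).** *Consider any kernel, any training set, any $C>C_{\rm ref}>0$ and any integer $k\ge1$. Given the inputs (2), PT runs in expected time $O(n+Nk)$. The probability that it needs more than $j$ rounds is at most $2^{-j}$. Whatever its random choices, its output satisfies, for every $i\in U$,*

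$$\ell_i^{\rm IT}\le\ell_i^{\rm PT}\le z_i^\top w^*\le u_i^{\rm PT}\le u_i^{\rm IT}$$

*and*

$$u_i^{\rm PT}-\ell_i^{\rm PT}\le2\|z_i\|\min\Big\{r_1,\ \frac{28MR}{\sqrt k}\Big\}.$$

*In particular, PT has resolution $\delta$ whenever $k>(56MR^2/\delta)^2$. For the least such $k$, the expected number of distinct entries of $Q$ that it reads is*

$$O\big(N\min\{N,\ 1+(MR^2/\delta)^2\}\big).$$

The proofs of Lemmas 1–4 and Theorem 5 are in Appendix A. Every round gives valid bounds, so the test may also be stopped after one round.

## IV. Partition Test in Practice

### A. Screening without an exact reference solution

Only condition (3) is needed to build the new ball.

With no reference solution, take $\bar\alpha=0$, $U=\mathbb N_n$ and $M=Cn$. Resolution $\delta$ then costs $O(n+n(CnR^2/\delta)^2)$ expected time in total, with no cache. For fixed $CnR^2$ and $\delta$ this is linear in $n$, whereas the kernel tests of [3] cost $O(n^2)$ without a cache.

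With an inexact solution $\gamma\in[0,C]^n$ and a cached $Q\gamma$, first run any gap-based test. Take $\bar\alpha=\gamma$, let $U$ consist of the samples for which $\alpha^*_i=\gamma_i$ has not been certified, and put $M=C|U|$. In this way PT also refines the gap-based tests.

### B. Regularization path computation

Along a path, the previous solution serves as the reference and $Q\alpha^{\rm ref}$ is cached. The cheapest test of [3] then costs $O(n)$. An additional budget of that order already improves the order of the guarantee.

**Corollary 6 (Linear Time).** *With $k=\lceil n/N\rceil$, PT adds $O(n)$ expected time to IT, and its bounds on $U$ have width at most $56\,CnR^2(N/n)^{3/2}$. If at most $anRr_1$ samples satisfy $|z_i^\top w^{\rm ref}-1|\le2Rr_1$, the width is at most*

$$56\,CnR^2\,(aRr_1)^{3/2}.$$

For fixed $a$ and $CnR^2$, the guaranteed width is thus of order $(Rr_1)^{3/2}$, compared with $Rr_1$ for IT.

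The survivor mass can also stay small when $C$ is large. By (1),

$$M\le\kappa\mathbf 1^\top\alpha^{\rm ref}\le2\kappa\min_wP_{C_{\rm ref}}(w).$$

If some $\tilde w$ has $\xi(\tilde w)=0$, then $M\le\kappa\|\tilde w\|^2$, however large $C$ and $n$ are.

### C. Computational complexity

Table I compares the kernelized tests. The proof of Lemma 1 also applies when $U$ is the set of survivors of BT1 alone, which avoids computing $Q\hat s$.

**Table I.** Time and guaranteed width when $Q\alpha^{\rm ref}$ is cached. Here $s$ counts the changes in $\hat s$ since $Q\hat s$ was last computed.

| Test | Time | Width at most |
|---|---|---|
| BT1 [3], DVI [9] | $O(n)$ | $2Rr_1$ |
| IT [3] | $O(n+ns)$ | $2Rr_1$ |
| Gap ball at a new dense dual point | solver time $+\ O(N^2)$ | $2R\sqrt{2\,\mathrm{gap}}$ |
| PT | IT $+\ O(Nk)$ expected | $2R\min\{r_1,28MR/\sqrt k\}$ |

### D. Relation with existing approaches

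The DVI test [9] coincides with BT1 in this setting, as shown in [3]. Gap balls originate in [4] and were applied to SVM samples in [5], [6]. Recent applications include [10], [11]. Dynamic Sasvi [7] and the RYU framework [8] tighten them.

For $\gamma\in[0,C]^n$, the RYU ball has center $(v+z_\gamma)/2$ and squared radius $\mathrm{gap}-\|v-z_\gamma\|^2/4$, where

$$\mathrm{gap}=P_C(v)-\mathbf 1^\top\gamma+\tfrac12\gamma^\top Q\gamma\ \ge\ \tfrac12\|v-z_\gamma\|^2. \tag{7}$$

It lies inside the gap ball, which has center $v$ and radius $\sqrt{2\,\mathrm{gap}}$. Inequality (4) is the RYU inequality for our mass-constrained problem.

Several other ingredients have precedents.

- The monotonicity of $\mathbf 1^\top\alpha^*/C$ used in Lemma 1 is known from the theory of the $\nu$-SVM [12].
- The iteration of Lemma 3 is a stochastic subgradient method [13] with the averaging of [14], analyzed from the primal-dual viewpoint of [15]. Maintaining all margins while sampling one kernel column per step follows [16], [17].
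- Block-diagonal upper bounds on the dual quadratic form appear in distributed optimization [18]. Block estimates of kernel mean distances appear in [19].

Our contribution is to combine these into an error-free screening certificate with a sharp rate, and to prove that rate optimal.

There are other ways to certify a gap from few entries. Without box constraints, Frank–Wolfe iterates are sparse and their gaps are cheap [20]. Box constraints can rule out such sparsity, as Proposition 8 shows. Universal sparsifiers [21] approximate $Q_{UU}$ from $O(Nk)$ entries with spectral error $O(NR^2/\sqrt k)$. Inserting this error into the gap gives width $O(CNR^2k^{-1/4})$, compared with $O(MR^2k^{-1/2})$ in Theorem 5.

Kernel-evaluation lower bounds for approximate learning were proved in [22]. They concern the objective value of a predictor. The next section concerns error-free decisions about individual samples when a reference solution is given.

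## V. Optimality

Consider any test that receives the inputs (2) for free and accesses the data otherwise only by reading entries of $Q$. It may be adaptive and randomized, and may use unlimited computation. We require only a weak form of safety: whenever it declares $\alpha_i^*=0$, some dual optimum has $\alpha^*_i=0$.

We normalize to $R=1$. Replacing $z_i$ by $z_i/R$ and multiplying $C$ and $C_{\rm ref}$ by $R^2$ preserves all margins, and replaces $M$ by $MR^2$ and $r_1$ by $Rr_1$.

**Theorem 7 (Lower Bound).** *Let $n$ be a positive multiple of 4, and let*

$$1<\kappa=C/C_{\rm ref}\le2,\qquad \rho\ge3,\qquad 4\rho^2\le M\le Cn/4,\qquad 0<\delta\le r_1/5,$$

*where $r_1=(\kappa-1)\rho/2$. There is a training set with $\|z_i\|\le1$, together with a reference solution of norm $\|w^{\rm ref}\|=\rho$, such that:*

1. *IT leaves $N=3n/4$ samples, with survivor mass $M$.*
2. *There are $n/4$ survivors, called targets, with margin $1+\delta$.*
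3. *For each target that it screens, every safe test reads more than*
$$\tfrac12\min\Big\{\frac n4,\ \Big\lfloor\Big(\frac M{24\delta}\Big)^2\Big\rfloor\Big\}$$
*entries of $Q$ between that target and non-targets.*

In this range, Theorems 5 and 7 show that the worst-case number of kernel evaluations for resolution $\delta$ is

$$\Theta\big(N\min\{N,(MR^2/\delta)^2\}\big).$$

When $(MR^2/\delta)^2\le N$, the expected time $O(Nk)$ of the rounds of PT is optimal as well. A restriction of the form $\delta=O(r_1)$ is necessary, because IT already has every resolution $\delta>2r_1$.

The same construction separates PT from the earlier tests.

**Proposition 8 (Separation).** *For all integers $\nu\ge1$ and $n\ge4\nu$, there is a problem with $n$ samples, of which $n-2\nu$ are non-SVs, such that:*

1. *IT screens exactly $\nu$ samples.*
2. *PT, with $k$ an absolute constant, screens all $n-2\nu$ non-SVs in expected time $O(n)$.*
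3. *If a gap ball or RYU ball built from any pair $(v,\gamma)$ screens at least six survivors of IT, then $\gamma$ has more than $\nu/8$ nonzero coordinates outside the supports of $\alpha^{\rm ref}$ and $\hat s$.*

Take $\nu=\lfloor\vartheta n\rfloor$ for a small fixed $\vartheta>0$. The screening rate of IT is then at most $2\vartheta$, and that of PT is 1. For a ball as in part 3, the form $\gamma^\top Q\gamma$ in (7) has $\Omega(n^2)$ terms that do not enter the cached products.

## VI. Conclusion

The Partition Test refines the bounds of the Intersection Test to any prescribed resolution without losing safety. In the range of Theorem 7, its worst-case number of kernel evaluations is optimal up to a constant.

The results are theoretical. We have neither optimized the constants nor run experiments. The saving over reading all of $Q_{UU}$ occurs when $MR^2/\delta$ is small compared with $\sqrt N$, and Theorem 7 shows that this limitation cannot be removed in general. We leave open whether a deterministic test can achieve the same running time.

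## Appendix A. Proofs for Sections III and IV

**Proof of Lemma 1.** We have $w^{\rm ref}\in\Theta_1$, since $\|w^{\rm ref}-m_1\|=r_1$. At $w=w^{\rm ref}$, the inequality defining $\Theta_2$ becomes

$$\sum_i\hat s_i(1-z_i^\top w^{\rm ref})\le\xi(w^{\rm ref}),$$

which is true. Thus $w^{\rm ref}$ and $w^*$ both lie in $\Theta_1\cap\Theta_2$. For $i\notin U$, their margins are therefore strictly on the same side of 1, and (1) gives $\alpha_i^*=\kappa\alpha_i^{\rm ref}$.

Condition (1) at $C_{\rm ref}$ gives $\mathbf 1^\top\alpha^{\rm ref}=\|w^{\rm ref}\|^2+C_{\rm ref}\,\xi(w^{\rm ref})$. Since $w^*\in\Theta_1$,

$$w^{*\top}w^{\rm ref}\le m_1^\top w^{\rm ref}+r_1\|w^{\rm ref}\|=\kappa\|w^{\rm ref}\|^2 .$$

Hence

$$\mathbf 1^\top\alpha^*=w^{*\top}w^{\rm ref}+\sum_i\alpha_i^*(1-z_i^\top w^{\rm ref})\le\kappa\|w^{\rm ref}\|^2+C\xi(w^{\rm ref})=\mathbf 1^\top\bar\alpha .$$

Cancelling the coordinates outside $U$ proves (3). ∎

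**Proof of Lemma 2.** Let $d^*$ be the restriction of $\alpha^*-\bar\alpha$ to $U$. By (3), $d^*\in\mathcal D$ and $w^*=\bar w+z_{d^*}$. The left side of (4) thus equals

$$\sum_{i\in U}(d_i^*-d_i)(1-z_i^\top v)-\sum_{i\in U}(d_i^*-d_i)(1-z_i^\top w^*).$$

The first sum is at most $\Lambda(v,d)$ by the definition of $F$. Each term of the second sum is nonnegative by (1). This proves (4).

Put $r=\|w^*-v\|$. By (4) and the Cauchy–Schwarz inequality, $r^2-Xr\le\Lambda(v,d)$. Solving for $r$ gives (5). ∎

**Proof of Lemma 3.** *Time.* Store the coefficients of $\omega_t$ with respect to $\{z_i\}_{i\in U}$, the $N$ numbers $z_i^\top\omega_t$, and the running weighted sums of these and of $d^t$. The numbers $z_i^\top\bar w=(Q\bar\alpha)_i$ are known. Each step uses one knapsack problem, one column of $Q_{UU}$ and $O(N)$ further operations. At the end, $\|v-\bar w\|^2$ is the inner product of the coefficient vector of $v-\bar w$ with $(z_i^\top(v-\bar w))_{i\in U}$. One more knapsack problem gives $\Lambda(v,d)$.

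*Accuracy.* Put $\Gamma=2MR$, and define

$$\phi(w)=\tfrac12\|w-\bar w\|^2+F(w),\qquad L(d)=\sum_{i\in U}d_i(1-z_i^\top\bar w).$$

Expanding the square in $G$ gives

$$G=\phi(v)-L(d)+\tfrac12\|z_d\|^2. \tag{8}$$

Applying $2a^\top b=\|a\|^2+\|b\|^2-\|a-b\|^2$ to (4) gives

$$\|w^*-\bar w-z_d\|^2\le2G. \tag{9}$$

Conditionally on the earlier draws, $g_t$ has mean $z_{d^t}$. Also $\|g_t\|\le\Gamma$, and hence $\|\omega_t\|\le\Gamma$. With $T_t=t(t+1)/2$, the update rule gives the identity

$$t\Big(\tfrac12\|\omega_t\|^2-g_t^\top\omega_t\Big)=\frac{T_{t-1}}2\|\omega_t\|^2-\frac{T_t}2\|\omega_{t+1}\|^2+\frac t{t+1}\|g_t-\omega_t\|^2 .$$

The last term is at most $4\Gamma^2$. Summing over $t$ and dividing by $T_k$,

$$\sum_t\pi_t\Big(\tfrac12\|\omega_t\|^2-g_t^\top\omega_t\Big)\le-\tfrac12\|\omega_{k+1}\|^2+\frac{8\Gamma^2}k. \tag{10}$$

By the choice of $d^t$,

$$\phi(\bar w+\omega_t)=\tfrac12\|\omega_t\|^2-z_{d^t}^\top\omega_t+L(d^t).$$

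Moreover $\mathbb E[g_t^\top\omega_t]=\mathbb E[z_{d^t}^\top\omega_t]$. Convexity of $\phi$, together with (8) and (10), yields

$$\mathbb E\,G\le\tfrac12\mathbb E\big[\|z_d\|^2-\|\omega_{k+1}\|^2\big]+\frac{8\Gamma^2}k .$$

Now $\omega_{k+1}=\sum_t\pi_tg_t=z_d+\epsilon$, where $\epsilon=\sum_t\pi_t(g_t-z_{d^t})$ is a sum of martingale differences. Hence $\mathbb E\,\epsilon=0$ and

$$\mathbb E\|\epsilon\|^2\le\Gamma^2\sum_t\pi_t^2\le2\Gamma^2/k.$$

The vectors $z_d$ and $\epsilon$ are dependent, but $w^*-\bar w$ is not random. Using (9),

$$\begin{aligned}\tfrac12\mathbb E\big[\|z_d\|^2-\|\omega_{k+1}\|^2\big]&\le-\mathbb E[z_d^\top\epsilon]=\mathbb E[(w^*-\bar w-z_d)^\top\epsilon]\\&\le\tfrac14\mathbb E\|w^*-\bar w-z_d\|^2+\mathbb E\|\epsilon\|^2\\&\le\tfrac12\mathbb E\,G+2\Gamma^2/k .\end{aligned}$$

Since $G$ is bounded, we may rearrange to get $\mathbb E\,G\le20\Gamma^2/k=80M^2R^2/k$. ∎

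**Proof of Lemma 4.** Each squared norm in (6) is determined by the inner products within its block, the numbers $z_i^\top(v-\bar w)$, and $\|v-\bar w\|^2$. The total cost is $O(\sum_B|B|^2)=O(Nk)$.

The vectors inside the norms in (6) sum to $z_d-(v-\bar w)$. The triangle inequality therefore gives the lower bound on $X$. It also gives the upper bound, with

$$Y=\sum_B\Big\|\sum_{j\in B}p_j-\frac{|B|}{N'}z_d\Big\| .$$

If there is one block, then $Y=0$. Otherwise $N'>k$, and the number of blocks is $J=\lceil N'/k\rceil\le4N/k$.

Given $(v,d)$, each block is a uniformly random subset of its size. The variance formula for sampling without replacement gives

$$\mathbb E\Big\|\sum_{j\in B}p_j-\frac{|B|}{N'}z_d\Big\|^2=|B|\,\frac{N'-|B|}{N'-1}\cdot\frac1{N'}\sum_j\Big\|p_j-\frac{z_d}{N'}\Big\|^2\le|B|\,\frac{4M^2R^2}{N^2}.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E[Y^2\mid v,d]\le JN'\cdot\frac{4M^2R^2}{N^2}\le\frac{32M^2R^2}k.\qquad∎$$

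**Proof of Theorem 5.** Lemmas 1, 2 and 4 give $\|w^*-v\|\le r_3$ in every round, for all random choices. The chain of inequalities follows. The width bound follows from the stopping rule and from $u_i^{\rm IT}-\ell_i^{\rm IT}\le2r_1\|z_i\|$.

By (5) and Lemma 4,

$$r_3^2\le X^2+2\Lambda(v,d)\le4G+2Y^2 .$$

Lemmas 3 and 4 then give $\mathbb E\,r_3^2\le384M^2R^2/k$. By Markov's inequality, a round fails the stopping rule with probability at most $384/784<1/2$. Each round costs $O(Nk)$, and evaluating IT from (2) costs $O(n)$. This proves the claims about time.

If $k>(56MR^2/\delta)^2$, each interval has width less than $\delta$. It cannot then contain both 1 and a margin at distance at least $\delta$ from 1. Finally, PT reads only entries of $Q_{UU}$, of which there are $N^2$. ∎

**Proof of Corollary 6.** We have $Nk\le2n$, $k\ge n/N$ and $M\le CN$, so Theorem 5 gives the first claim. For a survivor, the interval $[\ell_i^{\rm IT},u_i^{\rm IT}]$ contains both 1 and $z_i^\top w^{\rm ref}$, and has length at most $2Rr_1$. The hypothesis therefore gives $N/n\le aRr_1$. ∎

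## Appendix B. Proofs for Section V

**The training set.** Let $\nu\ge1$ and $n\ge4\nu$ be integers, and suppose that

$$1<\kappa\le2,\qquad\rho\ge3,\qquad4\rho^2\le M\le C\nu,\qquad0<3\delta\le\Delta\le3r_1/5,$$

where $r_1=(\kappa-1)\rho/2$. Put

$$W=\frac\rho{\sqrt2},\quad\mu=\frac M\kappa,\quad\sigma=\frac{4\Delta}M,\quad\zeta=\kappa W-2\Delta,\quad h=\min\Big\{\nu,\Big\lfloor\frac1{4\sigma^2}\Big\rfloor\Big\}.$$

The assumptions give $W>2$, $M\ge8W^2$ and $2\Delta<(\kappa-1)W\le W$. Consequently

$$W<\zeta<2W,\quad\sigma\le\frac1{4W},\quad\sigma\zeta\le\frac12,\quad\delta\le\frac W6,\quad4W^2\le\mu\le C_{\rm ref}\nu,\quad h\ge1 .$$

Take groups $S_0,S_1,S_2$ of $\nu$ samples each, and a group $S_3$ of $n-3\nu$ targets. Divide $S_2$ into $h$ clusters, each of size at least $\lfloor\nu/h\rfloor\ge\nu/(2h)$, and let $c(i)$ be the cluster of $i$. With orthonormal vectors $e_1,e_2,f_1,\dots,f_h$ and $b_i$ for $i\in S_3$, define

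$$z_i=\begin{cases}\dfrac1{C_{\rm ref}\nu}\Big(\dfrac{W^2-\mu}We_1+We_2\Big),&i\in S_0,\\[2mm]\dfrac1We_1,&i\in S_1,\\[2mm]\dfrac{1+\sigma\zeta}We_1-\sigma e_2+\sigma\sqrt h\,f_{c(i)},&i\in S_2,\\[2mm]\dfrac{1+\delta}We_1+\dfrac12b_i,&i\in S_3.\end{cases}$$

For any labels, these vectors are realized by $\Phi(x_i)=y_iz_i$. Their squared norms are at most

$$\frac{17}{16W^2},\qquad\frac14,\qquad\frac9{16}+\frac1{64}+\frac14,\qquad\frac{25}{36},$$

respectively. All of these are below 1.

*The solution at $C_{\rm ref}$.* Let $\alpha_i^{\rm ref}$ equal $C_{\rm ref}$ on $S_0$, $\mu/\nu$ on $S_1$, and 0 elsewhere. This vector is feasible and gives $w^{\rm ref}=W(e_1+e_2)$, of norm $\rho$. The margins of the four groups are

$$\frac{2W^2-\mu}{C_{\rm ref}\nu}<0,\qquad1,\qquad1+\sigma(\zeta-W)>1,\qquad1+\delta .$$

So (1) holds, and $\hat s$ is the indicator of $S_0$.

BT1 screens $S_0$, because there $z_i^\top m_1<0$ and $r_1\|z_i\|\le\sqrt{17/32}<1$. The group $S_1$ survives IT, because $w^{\rm ref}\in\Theta_1\cap\Theta_2$. The survivor mass is therefore $\kappa\mu=M$.

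*The solution at $C$.* Put $\alpha_i^*=C$ on $S_0$ and $\alpha^*_i=0$ on $S_3$. Spread mass $M/(4h)$ evenly over each cluster of $S_2$. Spread the mass

$$M-(\kappa-1)W^2-\frac M4(1+\sigma\zeta)\ \in\ [M/2,M]$$

evenly over $S_1$. Every coordinate lies in $[0,C]$, since $M\le C\nu$. Summing gives

$$w^*=We_1+(\kappa W-\Delta)e_2+\Delta\bar f,\qquad\bar f=h^{-1/2}\sum_{c=1}^hf_c .$$

The margins are negative on $S_0$, because $(1+\kappa)W^2<\mu$. They equal 1 on $S_1$. On $S_2$ they equal $1+\sigma(\zeta-\kappa W+2\Delta)=1$. On $S_3$ they equal $1+\delta$. Hence (1) holds, and the non-SVs are $S_0\cup S_3$.

**Proof of Theorem 7.** Consider a run of a safe test on this training set that screens a target $j$. Let $H$ be the set of clusters for which the run reads no entry between $j$ and a member of the cluster. We claim that $|H|<h/2$.

Suppose that $|H|\ge h/2$. Change only sample $j$, replacing $b_j$ by the unit vector $-|H|^{-1/2}\sum_{c\in H}f_c$, and call the new vector $z_j'$. The only entries of $Q$ that change are those between $j$ and the clusters in $H$. None of them was read. Both $\alpha^{\rm ref}$ and $\hat s$ vanish on $S_2\cup S_3$, so the reference solution stays optimal and the inputs (2) are unchanged. With the same random choices, the test therefore declares $\alpha_j^*=0$ for the modified set too.

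However,

$$z_j'^\top w^*=1+\delta-\frac\Delta2\sqrt{\frac{|H|}h}\le1+\delta-\frac{3\delta}{2\sqrt2}<1 .$$

Suppose that some dual optimum of the modified problem has $j$th coordinate zero. By (1), its primal solution also solves the problem with sample $j$ deleted. The unique solution of that problem is $w^*$, since $\alpha_j^*=0$ in the original problem. But then (1) forces the $j$th coordinate to equal $C$, a contradiction. So the test is unsafe, and the claim follows.

The run thus reads more than $h/2$ entries between $j$ and $S_2$. In particular IT, which reads nothing beyond (2), screens no target. It cannot screen $S_1$ or $S_2$, whose margins equal 1.

Taking $\nu=n/4$ and $\Delta=3\delta$ gives $N=3n/4$ and $1/(4\sigma^2)=(M/(24\delta))^2$, as required. ∎

**Proof of Proposition 8.** Use the construction with

$$\rho=3,\quad\kappa=2,\quad M=36,\quad C=36/\nu,\quad\Delta=4/5,\quad\delta=1/40 .$$

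The preceding proof shows that IT screens exactly $S_0$, which is part 1. Part 2 follows from Theorem 5, since $M$, $R$ and $\delta$ are absolute constants.

For part 3, let the ball have center $o$ and radius $r$. It contains $w^*$, and by (7) it also contains $z_\gamma$. The survivors that it screens are targets. Let $\bar z$ be the average of six of them.

Put $a=(1+\delta)/W$. Every target has norm $\lambda=\sqrt{a^2+1/4}\le5/6$, while $\|\bar z\|^2=a^2+1/24$. Hence

$$\lambda-\|\bar z\|\ge\frac{5/24}{2\lambda}\ge\frac18 .$$

Averaging the six screening inequalities gives

$$1<\bar z^\top o-r\lambda\le\bar z^\top w^*+r\|\bar z\|-r\lambda\le1+\delta-r/8 .$$

Thus $\|w^*-z_\gamma\|\le2r<16\delta=\Delta/2$.

The component of $w^*-z_\gamma$ along $\bar f$ is $\Delta-\sigma\sum_{i\in S_2}\gamma_i$. It follows that

$$\sum_{i\in S_2}\gamma_i>\frac\Delta{2\sigma}=\frac M8=\frac{C\nu}8 .$$

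Since $\gamma_i\le C$, more than $\nu/8$ of these coordinates are nonzero. Both $\alpha^{\rm ref}$ and $\hat s$ vanish on $S_2$. ∎
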